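\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{The Sharp Order of Fluctuation Tolerance for Almost-Global
Equilibrium-Free Stability of Common-Bus Microgrids With Small Voltage Droop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contraction analysis certifies microgrid stability under persistent power
fluctuations without a known equilibrium, but only in a region around
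synchrony. This paper determines, up to constant factors, the fluctuation
level up to which that guarantee extends to almost all initial states.
The system consists of $N$ droop-controlled converters with equal per-unit
parameters and rating shares $w_i$, tied to a common load bus by lossy feeders.
Angle and voltage dynamics are coupled. The mutual susceptances are assumed
positive, and the voltage droop gain lies below a bound independent of $N$.
Under fluctuations of small amplitude $\delta$, almost every trajectory either
joins the synchronous response or sees its bus voltage collapse to
$O(\delta^{2/3})$. With $\Gamma=\sqrt N+\sum_i|Nw_i-1|$, the collapsing
trajectories form a null set whenever $\delta\le c\Gamma^{-3/2}$.
This order is sharp for large fleets in which no rating exceeds a fixed
multiple of the mean. There, an arbitrarily slow periodic fluctuation of
amplitude $C\Gamma^{-3/2}$ creates an exponentially stable collapsed orbit,
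although every frozen system has exactly one stable equilibrium.
The global tolerance thus has order $N^{-3/4}$ for equal ratings and $N^{-3/2}$
for a fixed mix of unequal ratings, while the regional tolerance does not
shrink with $N$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{slanded} microgrids rely on grid-forming converters to
establish a common frequency and a usable voltage. The converters must do so
while renewable generation and demand keep moving, and they must do so again
after a fault or a black start has scattered their phases. There is then no
fixed equilibrium to return to, and the initial state need not be close to
synchrony. This leads to the question studied here: how large may persistent
fluctuations be if a microgrid is to forget almost every initial state?

Contraction theory~\cite{LS,Bullo} compares trajectories with one another and
therefore needs no equilibrium. Peng, He, Ru, and Geng~\cite{Peng} applied it
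to lossy droop-controlled networks with coupled angle and voltage dynamics.
They obtained invariant tubes and tracking bounds for slow and fast
injections, inside a domain where line angles stay below $\pi/2$. The
compositional certificates in~\cite{Yang} are also equilibrium-free and
regional. Global results exist for constant setpoints, for
classical~\cite{Schiffer} and for complex~\cite{He} droop control. Angeli and
Praly~\cite{AP} showed that almost-global stability of gradient-like systems
survives small disturbances if the unstable equilibria are isolated and
exponentially unstable. Parallel converters, a basic microgrid
configuration~\cite{SDB}, violate this hypothesis, because the states in which
their voltages cancel at the bus form a continuum.

The closest quantitative result concerns the all-to-all Kuramoto model, which
describes identical lossless parallel converters with fixed voltages. For
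constant natural frequencies with spread $D$, Ha and Ryoo~\cite{HR} proved
phase locking when the coupling exceeds $1.6D/R_0^2$, where $R_0$ is the
initial order parameter. A divergence argument then gives locking from almost
every state when the coupling exceeds $1.6ND$. They conjectured that a
universal multiple of $D$ suffices~\cite[Conj.~2.2]{HR}. Ryoo~\cite{Ryoo}
proved such a bound for the Winfree model, where the dependence on the order
parameter improves to $R_0^{-3/2}$. These results do not cover time-varying
injections, losses, or voltage dynamics.

This paper answers the question for converters with equal per-unit parameters
on a common bus, assuming positive mutual susceptances and a small voltage
droop gain. The main contributions are as follows.
\begin{enumerate}
\item A bus-voltage certificate is derived whose constants do not depend on
the number or ratings of the converters. Under fluctuations of small amplitude
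$\delta$, almost every trajectory whose bus voltage keeps exceeding
$C\delta^{2/3}$ converges to the synchronous response.
\item Almost-global convergence is proved for every measurable fluctuation of
amplitude at most $c\Gamma^{-3/2}$, where $\Gamma=\sqrt N+\sum_i|Nw_i-1|$.
For the Kuramoto model, this lowers the sufficient coupling in~\cite{HR} from
order $ND$ to order $N^{3/4}D$.
\item Both orders are shown to be sharp for large fleets whose ratings are at
most a fixed multiple of the mean, however slow the fluctuations are. Thus
frozen-equilibrium analysis combined with a ramp limit cannot certify global
stability. The conjecture in~\cite{HR} becomes false once slowly varying
frequencies are admitted. Its constant-frequency form is not settled here.
\end{enumerate}

Section~II formulates the problem. Section~III derives the bus-voltage
certificate. Section~IV determines the fluctuation tolerance, Section~V works
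out a case with explicit constants, and Section~VI concludes.

\textit{Notation:} We identify $\mathbb C$ with $\mathbb R^2$ and write
$j=\sqrt{-1}$, $w_S=\sum_{i\in S}w_i$, and
$\osc\xi=\max_i\xi_i-\min_i\xi_i$. Means, adjoints, and the norm
$\|\xi\|^2=\sum_iw_i|\xi_i|^2$ use the weights $w_i$. The positive constants
$c,C$ may change from line to line. Unless stated otherwise, they depend only
on the per-unit data $m,\tau,Y,Y_L,Q^0$ introduced below. The same holds for
$O(\cdot)$, $\asymp$, and the word ``small.''

\section{Preliminaries and Formulations}

\subsection{System Modeling}
Consider $N\ge2$ converters with rating shares $w_i>0$, $\sum_iw_i=1$. Each is
tied to a common bus by a feeder of admittance $Y$, in per unit of its own
rating. The bus carries a load of admittance $Y_L$, in per unit of the total
rating. With converter voltages $V_ie^{j\theta_i}$, the bus voltage and the
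per-unit powers are
\[
U=\frac{Y}{Y+Y_L}\sum_kw_kV_ke^{j\theta_k},\qquad
P_i-jQ_i=Y\big(V_i^2-V_ie^{-j\theta_i}U\big).
\]
The converters follow the droop law studied in~\cite{Peng}, with $m,\tau>0$:
\begin{equation}\label{eq:model}
\dot\theta_i=\omega_{\rm nom}-m\big(P_i-P^0-p_i(t)\big),\qquad
\tau\dot V_i=1-V_i-n\big(Q_i-Q^0-q_i(t)\big).
\end{equation}

\begin{assumption}\label{as}
We have $jY^2/(Y+Y_L)=\kappa e^{j\phi}$ with $\kappa>0$ and $|\phi|<\pi/2$.
The voltage droop gain satisfies $0\le n\le n_0$, where $n_0>0$ is a
sufficiently small constant.
\end{assumption}

The first condition says that the Kron-reduced network has positive mutual
susceptances. Without load, $\tan\phi$ is the $R/X$ ratio of the feeders, and
every finite ratio is allowed. The bound $n_0$ does not depend on $N$ or on
the ratings.

\subsection{Operating Conditions and Fluctuation Tolerance}
A \emph{fluctuation of amplitude} $\delta\le1$ is a family of measurable
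functions with $|p_i(t)|,|q_i(t)|\le\delta$. The state space is
$\mathcal X=\mathbb T^N\times[0,2]^N$, which is forward-invariant for small
$n$. The angles are unrestricted. Equilibria, stability, and distances are
understood modulo a common shift of all angles.

\begin{definition}[Global Fluctuation Tolerance]
For a given fluctuation, system~\eqref{eq:model} is \emph{almost globally
convergent} if the solutions from Lebesgue-almost all points of $\mathcal X$
converge exponentially to one and the same solution. The \emph{tolerance}
$\delta^*$ is the supremum of the $\delta$ for which this holds under every
fluctuation of amplitude $\delta$.
\end{definition}

The fleet enters the results through
\[
H:=\sum_i|Nw_i-1|,\qquad \Gamma:=\sqrt N+H,\qquad \sqrt N\le\Gamma\le3N .
\]

\subsection{Normal Form and Semi-Contraction Preliminaries}
Let $V_0=1+O(n)$ solve $1-V_0+n(V_0^2\im Y+Q^0)=0$, and write
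$V_i=V_0(1+v_i)$. Use the frame rotating at
$\omega_{\rm nom}-m(V_0^2\re Y-P^0)$, multiply time by $m\kappa V_0^2$, and
divide $p_i,q_i$ by $\kappa V_0^2$. These scalings affect only constants. Set
\[
\nu=\frac n{m\tau V_0},\quad
\beta=\frac{1-2nV_0\im Y}{\tau m\kappa V_0^2},\quad
\chi=\frac{2\re Y}{\kappa\beta},\quad
\gamma=\frac1{1-j\chi\nu},\quad \alpha=\frac{e^{j\phi}}\gamma .
\]
Define $\vt_i=\theta_i-\chi v_i$, $z_i=e^{j\vt_i}$,
$E_i=(1+v_i)e^{j\chi v_i}z_i$, and $h=\alpha\sum_kw_kE_k$. Substitution
in~\eqref{eq:model} gives
\begin{subequations}\label{eq:nf}
\begin{align}
\dot\vt_i&=\im(h\bar E_i)-\sigma_1v_i^2+p_i-\chi\nu q_i,\\
\dot v_i&=-\beta v_i+\nu\big[\re(\gamma h\bar E_i)-\sigma_2v_i^2+q_i\big],
\label{eq:nfv}
\end{align}
\end{subequations}
where $\sigma_2=-\im Y/\kappa$ and $\sigma_1=\re Y/\kappa-\chi\nu\sigma_2$.
Here $|h|\asymp|U|$, $\beta\asymp1$, and $0\le\nu\le\nu_0$ for a small
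$\nu_0>0$.

Write $x=(\vt,v)$. The Jacobian $J(x)$ does not depend on the fluctuation and
annihilates the common angle shift. As in~\cite{Bullo,Peng}, the system is
\emph{semi-contracting} with rate $c$ on a convex set if the matrix measure of
$J$ is at most $-c$ there, for a seminorm whose kernel is that shift.
Solutions that remain in the set then approach each other like $e^{-ct}$.

\section{Global Contraction-Based Stability Analysis}
This section classifies the long-term behavior of almost all solutions,
uniformly in the fleet.

\subsection{Synchronous Region and Two-Cluster Saddles}
For a partition of the converters into nonempty sets $A,B$, let $x_{AB}$ be
the state with $v=0$, $\vt_i=0$ on $A$, and $\vt_i=\Delta\in(0,2\pi)$ on $B$,
where $\cot(\Delta/2)=-(w_A-w_B)\tan\phi$.

\begin{lemma}[Local Structure]\label{lem:local}
There are constants $C_v,\eta_0$ such that, for small $\nu,\delta$ and the
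seminorm $\|x\|_*=\max\{\osc\vt,C_v\|v\|_\infty\}$, the following hold.
\begin{itemize}
\item[(i)] The set $\mathcal D=\{\|x\|_*\le\eta_0\}$ is forward-invariant, and
the system is semi-contracting on it with rate $c$.
\item[(ii)] The initial states whose solutions eventually stay within $\eta_0$
of some $x_{AB}$ form a null set.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:local} is proved in Appendix~\ref{app:A}. Part~(i) is a
regional certificate of the kind given in~\cite{Peng}. All solutions that
enter $\mathcal D$ converge to one another, and we call any of them the
\emph{synchronous response}.

\subsection{Coherence Estimates}
Fix a solution, and let $r=\sum_iw_iz_i$, $r_2=\sum_iw_iz_i^2$, $R=|r|$, and
$\bar R=\limsup_{t\to\infty}R$. Since $|h|\le C(R+\|v\|_\infty)$,
equation~\eqref{eq:nfv} yields
\begin{equation}\label{eq:vb}
\limsup_{t\to\infty}\|v\|_\infty\le C\nu(\bar R+\delta).
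\end{equation}
Suppose that $\bar R>0$ and $\delta\le\bar R$, and put
$\varepsilon=\delta+\nu_0\bar R^2$. After an initial interval, which we
discard,
\begin{equation}\label{eq:late}
R\le2\bar R,\qquad \|v\|_\infty+|h-e^{j\phi}r|\le C\nu_0\bar R,\qquad
\dot\vt_i=\im(h\bar z_i)+O(\varepsilon).
\end{equation}

\subsubsection{Small Coherence}
When $\phi\ne0$, the order parameter $R$ can decrease even without
fluctuations, so a substitute is needed. Define quasi-steady voltages
$\hat v(\vt)$ and their field $\hat h(\vt)$ by the linear equations
\begin{equation}\label{eq:static}
\hat v_i=\frac\nu\beta\re(\gamma\hat h\bar z_i),\qquad
\hat h=\alpha\Big[r+(1+j\chi)\sum_kw_k\hat v_kz_k\Big].
\end{equation}
Their solution is $\hat h=Gr$. Here $G=e^{j\phi}+O(\nu)$ is a real-linear map
that depends on the state only through $r_2$, with bounded derivative. Let
\[
M=\sum_iw_i(jz_i)(jz_i)^\top\in\mathbb R^{2\times2},\qquad
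K=\hat h^\top M\hat h=\sum_iw_i\big(\im(\hat h\bar z_i)\big)^2 .
\]

\begin{lemma}[Coherence Function]\label{lem:W}
Under~\eqref{eq:late} and for a suitable constant $C_0$, the function
$W=r^\top(I-M)r+K-C_0\|v-\hat v\|^2$ satisfies
\[
cR^2-C\nu_0^2\bar R^2\le W\le CR^2,\qquad
\dot W\ge\Psi:=cK-C(\varepsilon^2+R^4).
\]
\end{lemma}

Thus $W$ can fall only when the phases are concentrated near the axis of
$\hat h$. The next lemma shows that the larger of the two resulting groups
then holds together.

\begin{lemma}[Persistence of a Small Majority]\label{lem:maj}
Assume~\eqref{eq:late}, let $\eta>0$ be small, and let
\begin{equation}\label{eq:hyp}
0<\rho\le\eta^2,\qquad\varepsilon^2\le\eta\rho^3,\qquad\nu_0\bar R\le\eta\rho .
\end{equation}
Suppose that $W\le(1+\eta)\rho^2$ on an interval starting at $t_0$, that
$W(t_0)\ge(1-\eta)\rho^2$, and that $\Psi(t_0)\le\rho^4$. Define real
functions $a,b,\vt_0$ by $a+jb=he^{-j\vt_0}$, $\dot\vt_0=b$, and
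$\vt_0(t_0)=\arg\hat h(t_0)$. Then, on the whole interval,
\[
R\ge\rho/2,\qquad a\ge\rho/2,\qquad |b|\le C\sqrt\eta\,\rho .
\]
\end{lemma}

The offsets $y_i=\vt_i-\vt_0$ from this test oscillator obey
\begin{equation}\label{eq:y}
\dot y_i=-a\sin y_i-b(1-\cos y_i)+O(\varepsilon).
\end{equation}
Bootstrapping on a coherent group follows~\cite{HR,Ryoo}. The exponent in
\eqref{eq:hyp} has a simple meaning. A field of size $\rho$ confines the group
to offsets of order $\varepsilon/\rho$, which costs coherence of order
$\varepsilon^2/\rho^2$. This loss must be small compared with $\rho$.

\subsubsection{Large Coherence}
\begin{lemma}[Formation of Clusters]\label{lem:big}
For each $R_1>0$ there is $\varepsilon_1>0$, independent of the fleet, with
the following property. Suppose that
$|\dot\vt_i-\im(e^{j\phi}r\bar z_i)|\le\varepsilon_1$ and $R\ge R_1$ for all
$i$ and $t\ge0$. Then $\vt$ eventually stays within $\eta_0$, in oscillation,
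of $0$ or of the angles of some $x_{AB}$.
\end{lemma}

Lemmas~\ref{lem:W}--\ref{lem:big} are proved in Appendix~\ref{app:A}. The last
uses the M\"obius structure of sinusoidal coupling~\cite{WS} and an argument
from the theory of exponential dichotomies~\cite{Coppel}.

\subsection{Bus-Voltage Stability Condition}

\begin{theorem}[Synchronization or Collapse]\label{thm:dich}
Under Assumption~\ref{as}, there is $\delta_0>0$ such that the following holds
for all $N$, all ratings, and every fluctuation of amplitude
$\delta\le\delta_0$. The solution from almost every point of $\mathcal X$
either enters $\mathcal D$, and hence converges to the synchronous response at
rate $c$, or satisfies
\begin{equation}\label{eq:collapse}
\limsup_{t\to\infty}\big(|U|+\|v\|_\infty\big)\le C\delta^{2/3}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\eta$ small relative to $\eta_0$, and then $c_*$ and $\nu_0$ small
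relative to $\eta$. If $c_*\bar R^{3/2}\le\delta$, then \eqref{eq:vb}
gives~\eqref{eq:collapse}. Assume therefore that $\delta<c_*\bar R^{3/2}$. By
Lemma~\ref{lem:W}, $\rho_\infty^2:=\limsup W\asymp\bar R^2$. Put
$\rho=\min\{\rho_\infty,\eta^2\}$. Since $\rho\ge c\eta^2\bar R$ and
$\varepsilon^2\le2(c_*^2+\nu_0^2)\bar R^3$, condition~\eqref{eq:hyp} holds.

Suppose first that $\rho=\rho_\infty$. Take a time at which
$W\ge(1-\eta)\rho^2$ and from which on $W\le(1+\eta)\rho^2$. Wait from there
until the first time $t_0$ with $\Psi\le\rho^4$. Meanwhile
$\dot W\ge\rho^4$, so $t_0$ is finite and Lemma~\ref{lem:maj} applies on
$[t_0,\infty)$. By~\eqref{eq:y}, $\cos y_i$ increases at a rate bounded away
from zero whenever $|\sin y_i|\ge C\sqrt\eta$. Each $y_i$ therefore eventually
stays within $C\sqrt\eta$ of $0$ or of $\pi$. The two groups satisfy
$|w_A-w_B|\le R+C\eta\le C\eta$. Hence the solution eventually stays within
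$C\sqrt\eta\le\eta_0$ of $x_{AB}$.

Suppose next that $\rho=\eta^2<\rho_\infty$. At a late time $t_1$ with
$W(t_1)\ge\rho^2$, we have $R\ge c\rho$. If $W(t_1)<\rho^2$, let $t_0$ be the
last earlier time with $W=\rho^2$. Continuity of $\Psi$ forces
$\Psi(t_0)\le0$, so Lemma~\ref{lem:maj} gives $R(t_1)\ge\rho/2$. Thus
$R\ge c\eta^2$ at all late times. By~\eqref{eq:late}, the error in
Lemma~\ref{lem:big} is $O(\nu_0+c_*)$, and that lemma applies. Since
$C_v\|v\|_\infty\le\eta_0$, the solution enters $\mathcal D$ or eventually
stays within $\eta_0$ of some $x_{AB}$.

In both cases Lemma~\ref{lem:local} completes the proof.
\end{proof}

Theorem~\ref{thm:dich} replaces a condition on all line angles by one on a
single measured voltage. From here on, $n_0$ and $\delta_0$ are taken small
enough for all statements.

\section{Stability Assessment and Fluctuation Tolerance}
It remains to decide whether the collapse~\eqref{eq:collapse} occurs for a set
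of initial states of positive measure.

\subsection{General Almost-Global Certificate}
Consider states with $|h|\le\rho$ and $\|v\|_\infty\le\rho$, for small $\rho$.
With $\mathcal T\xi=\sum_kw_kE_k\xi_k\in\mathbb R^2$, differentiation
of~\eqref{eq:nf} gives
\begin{equation}\label{eq:blocks}
J_{\vt\vt}=\mathcal T^*\alpha\mathcal T-\diag\big(\re(h\bar E_i)\big),\qquad
J_{vv}=-\beta I+O(\nu).
\end{equation}
The block $J_{\vt v}$ is a diagonal matrix with entries $O(\rho)$ plus an
operator of rank at most two and norm $O(1)$. The block $J_{v\vt}$ is $\nu$
times an operator of the same form. The symmetric part of
$\mathcal T^*\alpha\mathcal T$ is positive semidefinite, since $\re\alpha>0$.

\begin{theorem}[Almost-Global Convergence]\label{thm:suff}
Under Assumption~\ref{as}, for all $N$ and all ratings,
system~\eqref{eq:model} is almost globally convergent under every fluctuation
of amplitude $\delta\le c\Gamma^{-3/2}$.
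\end{theorem}

\begin{proof}
Let $\rho=c_1/\Gamma$ with $c_1$ small. For $c$ small enough,
\eqref{eq:collapse} implies $|h|,\|v\|_\infty\le\rho$ from some integer time
$t_0$ on. Fix $t_0$ and $v(t_0)$, and let $\mathcal Z\subset\mathbb T^N$ be the
closed set of angles $\vt(t_0)$ for which this happens. By
Theorem~\ref{thm:dich} and Fubini's theorem, it suffices to show that
$\mathcal Z$ is null. We use volume growth, as in~\cite{HR}. The full flow may
contract volume because of the voltage loops, so we work with the map
$\vt(t_0)\mapsto\vt(t)$.

\emph{Volume growth.} Along a solution from $\mathcal Z$, voltage variations
equal $F(t)$ times angle variations, where
\[
\dot F=J_{v\vt}+J_{vv}F-FJ_{\vt\vt}-FJ_{\vt v}F,\qquad F(t_0)=0 .
\]
Since $\rho\sqrt N\le c_1$, the Hilbert--Schmidt norms of $J_{\vt v}$ and
$J_{v\vt}$ are $O(1)$ and $O(\nu)$. By~\eqref{eq:blocks}, the Hilbert--Schmidt
norm $f$ of $F$ obeys
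\begin{equation}\label{eq:ric}
\dot f\le C\nu-\tfrac\beta4f+Cf^2,\qquad f(t_0)=0 .
\end{equation}
Hence $f\le C\nu$ for all $t\ge t_0$. Moreover,
$|\sum_iE_i|\le N|h/\alpha|+2H$. Therefore
\[
\frac d{dt}\ln\det\frac{\partial\vt(t)}{\partial\vt(t_0)}
=\tr(J_{\vt\vt}+J_{\vt v}F)
\ge\re\alpha\sum_iw_i|E_i|^2-C\rho(N\rho+H)-C\nu\ge\frac{\cos\phi}2 .
\]

\emph{Injectivity.} Take two solutions from distinct points of $\mathcal Z$,
denote differences by $\Delta$, and put $D_z=\|\Delta z\|$ and
$D_v=\|\Delta v\|$. We have
\[
\Delta h=\alpha\Delta r+O(D_v+\rho D_z),\qquad|\Delta h|\le2\rho,\qquad
\sum_iw_i\,jz_i\sin\Delta\vt_i=\Delta r+O(D_z^2).
\]
Also, $\Delta\dot\vt_i=\im(\Delta h\,\bar z_i)$ up to a vector of norm
$O(\rho(D_z+D_v))$. Since $\Delta r^\top\alpha\Delta r\ge0$,
\[
D_z\dot D_z=\sum_iw_i\sin(\Delta\vt_i)\,\Delta\dot\vt_i
\ge-C(\rho D_z+D_v)D_z,\qquad
\dot D_v\le-\tfrac\beta2D_v+C\nu D_z .
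\]
Thus $D_v/D_z$ also satisfies~\eqref{eq:ric} and stays bounded. It follows
that $\dot D_z\ge-CD_z$, so $D_z$ never vanishes.

The change-of-variables formula now gives
$|\mathcal Z|\,e^{(t-t_0)\cos\phi/2}\le(2\pi)^N$ for all $t\ge t_0$. Hence
$|\mathcal Z|=0$.
\end{proof}

\subsection{Autonomous Operation: Frozen Equilibria}

\begin{corollary}[Unique Stable Frozen Equilibrium]\label{cor:frozen}
Under Assumption~\ref{as}, $J(x)$ has an eigenvalue with real part at least
$\frac14\cos\phi$ whenever $|h|$ and $\|v\|_\infty$ are small. For all $N$,
all ratings, and all constant inputs of amplitude at most $\delta_0$, there is
exactly one stable equilibrium in $\mathcal X$, and it lies in $\mathcal D$.
\end{corollary}

Corollary~\ref{cor:frozen}, proved in Appendix~\ref{app:B}, shows that the set
of stable frozen equilibria gives no warning as the fleet grows. The next
subsection shows that the size dependence in Theorem~\ref{thm:suff} is
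nevertheless real.

\subsection{Non-Autonomous Operation: Collapse Under Slow Injections}
A linear time-varying system can be stable although all its frozen matrices
are unstable~\cite{Wu}. We need this effect at arbitrarily low speed. It
arises when eigenvalue crossings allow growth in one direction to be traded
against decay in many others.

Regard $J(x)$ as acting on the quotient by the common angle shift. If $\nu=0$,
restrict states and Jacobians to the invariant and exponentially attracting
subspace $v=0$. Order the eigenvalues $\lambda_1,\lambda_2,\dots$ by
decreasing real part.

\begin{definition}[Crossing]
Let $\re\lambda_k=\re\lambda_{k+1}$ at $x$, and let $\mathcal E$ be the real
spectral subspace of all eigenvalues with this real part. Then $x$ is a
\emph{$k$-crossing} in either of two cases:
\begin{itemize}
\item[(a)] $\dim\mathcal E=2$ and $\lambda_k$ is not real;
\item[(b)] $J(x)$ is scalar on $\mathcal E$, and the directional derivatives
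of $J$, compressed to $\mathcal E$ by the spectral projection, generate a Lie
algebra containing $\mathfrak{so}(\mathcal E)$ for some inner product.
\end{itemize}
\end{definition}

\begin{lemma}[Slow Stabilization]\label{lem:slow}
Suppose that the matrices $J(x)$ generate the full matrix Lie algebra. Let
$\Omega$ be a bounded, open, connected set of states, with angles lifted to
$\mathbb R^N$. Suppose that $\Omega$ contains a $k$-crossing for each
$1\le k<\ell$, and a point $x_0$ with
$\re(\lambda_1+\dots+\lambda_\ell)<0$. Then, for every $\epsilon>0$, there is
a smooth periodic curve $x(t)\in\Omega$ through $x_0$, with
$|\dot x|,|\ddot x|\le\epsilon$, for which $\dot\xi=J(x(t))\xi$ is
exponentially stable.
\end{lemma}

\begin{lemma}[Crossings at Low Bus Voltage]\label{lem:cross}
Let $\rho_0$ be small, with $\max_iw_i\le\rho_0$ and $\rho_0\Gamma\ge40$.
Then the matrices $J(x)$ generate the full matrix Lie algebra, and there is a
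path of states with the following properties.
\begin{itemize}
\item[(i)] Each point has $|h|+\|v\|_\infty\le C\rho_0$ and is a zero of the
vector field~\eqref{eq:nf} for constant inputs of amplitude $C\rho_0^{3/2}$.
\item[(ii)] One point has $|h|\ge c\rho_0$ and
$\re(\lambda_1+\dots+\lambda_{N-1})<0$.
\item[(iii)] The path contains a $k$-crossing for each $1\le k\le N-2$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:C}. The first adapts an idea from
the theory of dominated splittings, used by Bochi and Morris~\cite{BM} for the
lower spectral radius: sending a fast direction into a slow subspace evens out
growth rates. They perturb the matrices freely. Here the matrices must be
Jacobians of~\eqref{eq:nf} along a slow curve.

\begin{theorem}[Stable Collapse Under Arbitrarily Slow Fluctuations]
\label{thm:nec}
Let Assumption~\ref{as} hold and let $w_i\le\bar w/N$ for all $i$. There is a
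constant $C_1$, depending also on $\bar w$, with the following property. If
$C_1\Gamma^{-3/2}\le\delta\le\delta_0$, then for every $\epsilon>0$ some
smooth periodic fluctuation of amplitude $\delta$, with
$|\dot p_i|,|\dot q_i|\le\epsilon$, produces an exponentially stable periodic
solution on which
\[
c\delta^{2/3}\le\max_t|U(t)|\le C\delta^{2/3}.
\]
At every point of this solution, $J$ has an eigenvalue with real part at least
$\frac14\cos\phi$.
\end{theorem}

\begin{proof}
Put $\rho_0=c\delta^{2/3}$, with $c$ so small that the amplitude in
Lemma~\ref{lem:cross}(i) is at most $\delta/2$. Since
$w_i\le3\bar w/\Gamma$, the hypotheses of that lemma hold when $C_1$ is large.
Let $\Omega$ be a thin neighborhood of a lift of its path, and apply
Lemma~\ref{lem:slow} with $\ell=N-1$.

Insert the resulting curve in~\eqref{eq:nf} and solve for $p_i,q_i$, taking
$q_i=0$ if $\nu=0$. These inputs are smooth and periodic. They meet the
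amplitude and rate bounds if $\Omega$ is thin enough and the curve slow
enough. The curve is now a periodic solution whose variational equation is
exponentially stable, so the solution is exponentially stable. The remaining
claims follow from Lemma~\ref{lem:cross}(i), (ii) and
Corollary~\ref{cor:frozen}.
\end{proof}

\begin{corollary}[Sharp Order of the Tolerance]\label{cor:main}
Let Assumption~\ref{as} hold, let $w_i\le\bar w/N$ for all $i$, and let $N$ be
large in terms of $\bar w$ and the per-unit data. Then
\[
c\Big(\sqrt N+\sum_i|Nw_i-1|\Big)^{-3/2}\le\delta^*\le
C_1\Big(\sqrt N+\sum_i|Nw_i-1|\Big)^{-3/2}.
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:suff}. For large $N$,
Theorem~\ref{thm:nec} applies with $\delta=C_1\Gamma^{-3/2}$. One open set of
solutions then converges to the collapsed orbit, while another stays in
$\mathcal D$, where $|U|\ge c$.
\end{proof}

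Equal ratings give $\delta^*\asymp N^{-3/4}$. Unequal ratings in fixed
proportions give $H$ of order $N$, and hence a tolerance of order $N^{-3/2}$.
Theorem~\ref{thm:nec} also shows that the exponent $2/3$
in~\eqref{eq:collapse} cannot be improved.

\begin{remark}
Theorem~\ref{thm:nec} is a worst-case statement. The fluctuation is finely
tuned, and the basin of the collapsed orbit, although open, may be very small.
The theorem limits what any certificate based on amplitude and ramp bounds can
guarantee. It does not say that collapse is likely.
\end{remark}

\section{Case Study}
Take equal ratings, $n=0$, $\phi=0$, and $N\ge16$. In the scaled units of
\eqref{eq:nf}, the dynamics on $v=0$ are
\[
\dot\theta_i=p_i(t)+\frac1N\sum_k\sin(\theta_k-\theta_i).
\]

\subsection{Regional Certificate}
While $\osc\theta\le\pi$, its rate of change is at most
$2\delta-\sin(\osc\theta)$~\cite{DB}. For every $\delta<1/2$, some set
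$\{\osc\theta\le\gamma_0\}$ with $\gamma_0<\pi/2$ is therefore invariant. The
system is semi-contracting there with rate $\cos\gamma_0$, for every $N$.

\subsection{Global Tolerance}
Let $N_e$ be the least integer above $\sqrt N$ with the parity of $N$, and put
$\rho=N_e/N$. Place a group $A$ at angle $0$ and a group $B$ at $\pi$, with
$|A|-|B|=N_e$. The eigenvalues are $1$, $\rho$, and $-\rho$, with
multiplicities $1$, $|B|-1$, and $|A|-1$. Their sum is $1-N\rho^2<0$.

Move $\lfloor|A|/2\rfloor$ members of $A$ to angle $s$ and equally many to
$-s$, increasing $s$ until $r=0$. At least $N/2$ converters move, so the
inputs needed to hold them have size
\[
r\sin s\le\big(\rho-\tfrac14\sin^2s\big)\sin s\le4(\rho/3)^{3/2}.
\]
The same bound holds for the partition with excess $N_e-2$. As in
Appendix~\ref{app:C}, these two partitions give $k$-crossings for
$2\le k\le N-2$ after an arbitrarily small rotation of $B$. Equally spaced
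phases give a $1$-crossing. The proof of Theorem~\ref{thm:nec} then yields
\[
\delta^*\le4\Big(\frac{N_e}{3N}\Big)^{3/2}.
\]
Table~\ref{tab} evaluates this bound. For 100 converters, almost-global
convergence can fail at less than one fifteenth of the amplitude accepted by
the regional certificate.

\begin{table}[h]
\centering
\caption{Regional and global fluctuation limits, in units of $\kappa$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Number of converters $N$ & 16 & 100 & 1000\\
\midrule
Regional contraction holds below & 0.5 & 0.5 & 0.5\\
Global tolerance $\delta^*$ is at most & 0.177 & 0.032 & 0.0045\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
This paper studied common-bus microgrids with equal per-unit parameters,
positive mutual susceptances, and small voltage droop. Under small
fluctuations, collapse of the bus voltage is the only obstacle to extending
regional contraction to almost all initial states. For large fleets with
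ratings at most a fixed multiple of the mean, the obstacle appears at
amplitudes of order $(\sqrt N+\sum_i|Nw_i-1|)^{-3/2}$, and no ramp limit
removes it. General network topologies, large voltage droop, and converters
with inertia are left for future work.

\appendices
\section{Proofs of the Local and Coherence Lemmas}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
The Jacobian is Lipschitz in $(x,\nu)$ for the supremum norm, uniformly in the
fleet. At $\nu=0$ and $v=0$, we have $J_{vv}=-\beta I$, $J_{v\vt}=0$, and
\[
(J_{\vt\vt}\xi)_i=\sum_kw_k\cos(\vt_k-\vt_i+\phi)(\xi_k-\xi_i).
\]
Within $\eta_0$ of such a state, $J$ differs from this block-diagonal part by
at most $C/C_v+CC_v(\eta_0+\nu)$ in the induced seminorm. This is as small as
required if $C_v$ is large and then $\eta_0,\nu$ are small.

(i) At $x=0$ the angle block equals $-\cos\phi$ on the quotient. This gives
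semi-contraction on $\mathcal D$. The vector field at $0$ has seminorm
$O(\nu+\delta)$, so $D^+\|x\|_*\le-c\|x\|_*+C(\nu+\delta)$ on $\mathcal D$.
Invariance follows.

(ii) The definition of $\Delta$ gives
$w_A\cos(\phi-\Delta)+w_B\cos(\phi+\Delta)=-\cos\phi$. Split a variation into
four parts: the difference of its mean angles on $B$ and $A$, its zero-mean
angles on $A$, those on $B$, and its voltages. The block-diagonal part at
$x_{AB}$ multiplies them by $\cos\phi$, $-a$, $a$, and $-\beta$, where
$a=w_A\cos\phi+w_B\cos(\phi+\Delta)$. At most one of these numbers lies in
$(0,\cos\phi)$. Hence some $\lambda$ in that interval is at distance at least
$2\varsigma:=\frac14\cos\phi$ from all four.

Consider the difference of two solutions that stay in the neighborhood.
Measure its four parts in the supremum norm, weighting voltages by $C_v$. Let
$D_+$ be the largest of these norms among the rates above $\lambda$, and $D_-$
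the largest among the others. While $D_+>D_-$, we have
$\dot D_+\ge(\lambda+\varsigma)D_+$ and
$\dot D_-\le(\lambda-\varsigma)D_-+\varsigma D_+$. So this inequality
persists and forces $D_+\to\infty$, which is impossible. Consequently, each
line along which only the angles of $B$ shift together contains at most one
state whose solution remains in the neighborhood from a given time on. Apply
Fubini's theorem and take the union over integer times and partitions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:W}}
\begin{proof}
Put $W_0=r^\top(I-M)r+K$ and $\tilde v=v-\hat v$. With
$\psi_i=\arg r-\vt_i$,
\[
W_0=R^2\sum_iw_i\big[\cos^2\psi_i+\sin^2(\psi_i+\phi)\big]+O(\nu R^2).
\]
The bracket equals $1+\sin\phi\sin(2\psi_i+\phi)\ge1-|\sin\phi|$. Together
with $\|\tilde v\|\le C\nu_0\bar R$, this gives the bounds on $W$.

Expanding $E_i$ gives $|h-\hat h|\le C(\|\tilde v\|+\varepsilon)$. Hence
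$\dot\vt_i=\im(\hat h\bar z_i)+d_i$ with
$\|d\|\le C(\|\tilde v\|+\varepsilon)$, and
$\|\dot\vt\|\le\sqrt K+\|d\|$. It follows that $\dot r=M\hat h+d_0$, where
$|u^\top d_0|\le\|d\|\sqrt{u^\top Mu}$ for all $u\in\mathbb R^2$. The
derivatives of $M$ and $G$ are $O(\|\dot\vt\|)$.

Since $\tr M=1$, we have $M(I-M)=(\det M)I$ and
$K=|M\hat h|^2+(\det M)|\hat h|^2$. In particular, $u^\top Mu\le CK$ for both
$u=(I-M)r$ and $u=G^\top M\hat h$. The symmetric part of $G$ is at least $cI$,
so
\begin{align*}
\dot W_0&=2(\det M)\,r^\top Gr+2(M\hat h)^\top G(M\hat h)
+O\big(\sqrt K\|d\|+R^2\|\dot\vt\|\big)\\
&\ge cK-C\big(\|\tilde v\|^2+\varepsilon^2+R^4\big).
\end{align*}
By \eqref{eq:nfv} and~\eqref{eq:static},
$\|\dot{\tilde v}+\beta\tilde v\|\le
C\nu(\|\tilde v\|+\varepsilon+\sqrt K)$. Therefore
$\frac d{dt}\|\tilde v\|^2\le-\beta\|\tilde v\|^2+C\nu^2(K+\varepsilon^2)$.
Choose $C_0$ to cancel the $\|\tilde v\|^2$ term, and then take $\nu_0$ small.
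\end{proof}

\subsection{Proof of Lemma~\ref{lem:maj}}
\begin{proof}
Lemma~\ref{lem:W} gives $R\le C\rho$ on the interval and
$|\hat h(t_0)|\ge c\rho$. Both $h$ and $\hat h$ equal
$e^{j\phi}r+O(\eta\rho)$. Put $\varrho=\sum_iw_i\cos y_i$ and
$s^2=\sum_iw_i\sin^2y_i$. In the frame of $e^{j\vt_0}$ we have
$M=\diag(0,1)+O(s)$, and hence
\begin{equation}\label{eq:frame}
W=\varrho^2+b^2+O\big((s+\eta)\rho^2\big),\qquad
\varrho=a\cos\phi+b\sin\phi+O(\eta\rho).
\end{equation}

At $t_0$, the bound on $\Psi$ gives $K\le C\eta\rho^3$, so
$s^2=K/|\hat h|^2\le C\eta\rho$. Also $b=O(\eta\rho)$ and
$a=|\hat h|+O(\eta\rho)$. Thus \eqref{eq:frame} gives
$\varrho(t_0)=\rho+O(\eta\rho)$. Let $A=\{i:\cos y_i(t_0)\ge0\}$, with
representatives $|y_i(t_0)|\le\pi/2$, and let $B$ be its complement. Since
$1-|\cos y|\le\sin^2y$,
\[
w_A-w_B=\rho+O(\eta\rho),\qquad\sum_{i\in A}w_iy_i(t_0)^2\le C\eta\rho .
\]

The inequalities $a\ge\rho/2$ and $|b|\le\rho/4$ hold strictly at $t_0$. As
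long as they hold, \eqref{eq:y} gives
$D^+|y_i|\le-\frac\rho4|\sin y_i|+C\varepsilon$ for $|y_i|\le\pi/2$. Hence
$|y_i|\le\max\{|y_i(t_0)|,C\varepsilon/\rho\}$ on $A$, and
$\sum_Aw_iy_i^2\le C\eta\rho$ by~\eqref{eq:hyp}. Now
\[
\varrho=w_A-w_B-\sum_{i\in A}w_i(1-\cos y_i)+\sum_{i\in B}w_i(1+\cos y_i).
\]
This shows that $R\ge\varrho\ge(1-C\eta)\rho$. Since $\varrho\le C\rho$, it
also shows that the last sum is $O(\rho)$, so $s^2\le C\rho\le C\eta^2$. From
\eqref{eq:frame} and $W\le(1+\eta)\rho^2$, we obtain $b^2\le C\eta\rho^2$ and
then $a\ge(1-C\sqrt\eta)\rho$. These bounds strictly improve the two assumed
inequalities, which therefore hold throughout.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:big}}
\begin{proof}
In this proof, constants may depend on $R_1$. A \emph{test oscillator} is a
solution of $\dot\vt_0=b$, where now $a+jb=e^{j\phi}r(t)e^{-j\vt_0}$. Put
$L(t)=\int_0^ta$ and $\lambda=R_1^2\cos\phi$, and note that $|a|,|b|\le1$.

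\emph{Step 1.} Given $T$, if $\varepsilon_1$ is small enough, every test
oscillator satisfies
\begin{equation}\label{eq:L}
L(s)+L(t)-2\min_{[s,t]}L\ge\lambda(t-s)-2\ln(1+t-s)-1,\qquad0\le t-s\le2T .
\end{equation}
Indeed, start a test oscillator at each $\vt_i(s)$, and let $L_i$ be the
integral of its own $a$ over $[s,t]$. By Gr\"onwall's inequality it stays
close to $\vt_i$. Since $\sum_iw_i\re(e^{j\phi}r\bar z_i)=R^2\cos\phi$, we get
$\sum_iw_iL_i\ge\lambda(t-s)-1$.

The offset $y$ of this oscillator from $\vt_0$ obeys~\eqref{eq:y} without
error. Thus $X=\cot(y/2)$ obeys $\dot X=aX+b$. The derivative of the circle
flow is $e^{-L_i}$, and computing it in the coordinate $X$ gives
\[
e^{-L_i}=e^{L(t)-L(s)}\frac{1+X(s)^2}{1+X(t)^2}.
\]
Variation of constants gives
$\sqrt{1+X(t)^2}\le e^{L(t)-\min L}(1+t-s)\sqrt{1+X(s)^2}$. Hence
$L_i\le L(s)+L(t)-2\min L+2\ln(1+t-s)$, which is also true when $y=0$.
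Averaging proves~\eqref{eq:L}.

\emph{Step 2.} For a large fixed $T$,
\begin{equation}\label{eq:nc}
\max_{|u-t|\le T}L(u)\ge L(t)+1\qquad\text{for all }t\ge T .
\end{equation}
Suppose not. If $L\ge L(t)-\lambda T/4$ on $[t-T,t]$ or on $[t,t+T]$, then the
left side of~\eqref{eq:L} on that interval is at most $1+\lambda T/2$.
Otherwise, the nearest times on both sides with $L=L(t)-\lambda T/4$ bound an
interval of length at least $\lambda T/2$ on which the left side vanishes.
Both contradict~\eqref{eq:L} for large $T$.

\emph{Step 3.} Two distinct test oscillators with offset $y$ satisfy
$\frac d{dt}\ln\sin^2(y/2)=-(a+a')$, so $L+L'$ is bounded below. By
\eqref{eq:nc}, neither function is bounded. Hence one of them, say $L$, is
unbounded above. Let $\bar L(t)=\max_{[0,t]}L$. For large $t$ this maximum is
attained at some $t'\ge T$. Applying \eqref{eq:nc} at $t'$ shows that
$t-t'<T$ and $\bar L(t+T)\ge\bar L(t)+1$. Therefore
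\begin{equation}\label{eq:ed}
L(t)-L(s)\ge(t-s)/T-T-1\qquad\text{for all large }s\le t .
\end{equation}

\emph{Step 4.} Measure the offsets $y_i$ of the actual phases from this test
oscillator. They obey $\dot y_i=-ay_i+O(y_i^2+\varepsilon_1)$.
By~\eqref{eq:ed} and variation of constants, there is $c>0$ such that
$|y_i|\le c$ at one late time implies $\limsup|y_i|\le C\varepsilon_1$. Let
$A$ be the set of such indices and $B$ the rest.

For $i\in B$, the function $X_i=\cot(y_i/2)$ is eventually bounded by $C$ and
obeys $\dot X_i=aX_i+b+O(\varepsilon_1)$. Integrating differences backward
with~\eqref{eq:ed} gives $X_i-X_k=O(\varepsilon_1)$ on $B$. If $A$ or $B$ is
empty, then $\osc\vt=O(\varepsilon_1)$ eventually. Otherwise,
$a+jb=e^{j\phi}(w_A+w_Be^{jy_i})+O(\varepsilon_1)$ for $i\in B$, so
\[
\dot X_i=X_i\cos\phi+(w_A-w_B)\sin\phi+O(\varepsilon_1).
\]
Boundedness forces $X_i=-(w_A-w_B)\tan\phi+O(\varepsilon_1)$, as required.
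\end{proof}

\section{Proof of Corollary~\ref{cor:frozen}}\label{app:B}
\begin{proof}
Divide the voltage variations by $\sqrt{\nu_0}$. By~\eqref{eq:blocks}, $J$ is
then within $O(\rho+\sqrt{\nu_0})$ of the block-diagonal operator with blocks
$\mathcal T^*\alpha\mathcal T$ and $-\beta I$. This operator is an orthogonal
sum of $0$, $-\beta I$, and one bounded block of size at most two with trace
$\cos\phi+O(\rho+\nu)$. It therefore has an eigenvalue with real part at least
$\frac13\cos\phi$. It has at most four distinct eigenvalues, and its resolvent
is $O(d^{-2})$ at distance $d\le1$ from them. Continuity of spectral
projections gives the first claim, uniformly in the fleet.

For constant inputs, contraction gives exactly one equilibrium in
$\mathcal D$, and it is stable. A stable equilibrium outside $\mathcal D$
would keep open sets of solutions arbitrarily close to it. By
Theorem~\ref{thm:dich}, it would satisfy~\eqref{eq:collapse}. The first claim
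then contradicts its stability.
\end{proof}

\section{Proofs of the Stabilization Lemmas}\label{app:C}

\subsection{Proof of Lemma~\ref{lem:slow}}
\begin{proof}
Call a smooth loop in $\Omega$ \emph{admissible} if it obeys the two speed
bounds, is constant near its ends, and is contractible in $\Omega$.
Concatenations of admissible loops are admissible. Write $g$ for the
transition matrix of $\dot\xi=J\xi$ around a loop, and $g^{(k)}$ for its $k$th
exterior power.

\emph{Step 1: Let $k<\ell$, let $f$ be a nonzero $k$-vector, and let $f^*$ be
a nonzero functional on $k$-vectors. Then $f^*(g^{(k)}f)<0$ for some
admissible loop at $x_0$.}

Travel slowly to a $k$-crossing $x_*$ and return along the same path. This
only replaces $f,f^*$ by other nonzero elements, so it suffices to consider
loops at $x_*$.

The linear span $\mathcal S$ of their matrices $g^{(k)}$ is closed under
products. For a smooth $d(t)$ supported in $(0,T)$, the loop $x_*+s\,d(t)$ is
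admissible for small $s$. Its matrix $g^{(k)}$ is analytic in $s$, and so lies
in $\mathcal S$ for all $s$. Approximating a constant displacement shows that
$(e^{TJ(x)})^{(k)}\in\mathcal S$ for all $x$ and $T>0$, and by analyticity for
all real $T$. These exponentials generate all matrices of positive
determinant, which act irreducibly on $k$-vectors. Hence $\mathcal S$ acts
irreducibly.

Let $\mathcal E_+$ be the spectral subspace of $J(x_*)$ for the real parts
above $\re\lambda_k$, and put $i=k-\dim\mathcal E_+$. Then
$0<i<\dim\mathcal E$. The flow of $J(x_*)$ on $k$-vectors has the dominant
subspace $\wedge^{k-i}\mathcal E_+\otimes\wedge^i\mathcal E\cong
\wedge^i\mathcal E$. Let $\Pi$ be its spectral projection and $\mu$ its growth
rate. By irreducibility, there are admissible loops with
$f^*(g_2^{(k)}\Pi g_1^{(k)}f)\ne0$.

We claim that $O^{(i)}\Pi$ is a limit of positive multiples of admissible
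matrices $g^{(k)}$, for every $O\in SO(\mathcal E)$. In case~(a), rest at
$x_*$ for suitable long times. In case~(b), take the loop
$x_*+T^{-1}\varphi(t/T)d$, where $\varphi$ is a bump function on $(0,1)$ with
integral one. After multiplication by $e^{-\mu t}$, the component of a
solution in $\ker\Pi$ is an exponentially decaying term plus $O(1/T)$. Hence,
as $T\to\infty$, $e^{-\mu T}g^{(k)}$ tends to a positive multiple of
$(e^{X})^{(i)}\Pi$, where $X$ is the compressed derivative of $J$ in the
direction $d$. Both signs of $d$ are available. Products and limits therefore
give the closed group generated by these $e^X$, which contains
$SO(\mathcal E)$.

The Haar average of $O^{(i)}$ is zero, because each basis $i$-vector is
reversed by some diagonal element of $SO(\mathcal E)$. Thus the function
$O\mapsto f^*(g_2^{(k)}O^{(i)}\Pi g_1^{(k)}f)$ has mean zero and is nonzero at
the identity. It takes a negative value, which proves Step~1.

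\emph{Step 2: If $f^*(f)>0$, then $f^*(g^{(k)}f)=0$ for some admissible loop
at $x_0$.} Deform the loop of Step~1 through admissible loops: slow it down,
contract it to a constant, and then shorten its duration. The matrix $g$
varies continuously and tends to $I$. The intermediate value theorem applies.

\emph{Step 3.} For an admissible loop at $x_0$, let $\Lambda_k$ be the sum of
its $k$ largest real Floquet exponents, and put $\Lambda_0=0$. The closure of
the set of vectors $(\Lambda_1,\dots,\Lambda_\ell)$ is compact, since $J$ is
bounded on $\Omega$. A constant loop has $\Lambda_\ell=-\mu_0<0$. Let
$\Lambda^*$ minimize $\sum_k\Lambda_k$ over the part of the closure where
$\Lambda_\ell\le-\mu_0$.

Suppose that the gap $2\Lambda_k-\Lambda_{k-1}-\Lambda_{k+1}$ is positive at
$\Lambda^*$ for some $k<\ell$. Take a loop with vector close to $\Lambda^*$,
matrix $g_0$, and gap $\varsigma>0$. Then $g_0^{(k)}$ has a simple dominant
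real eigenvalue, with spectral projection $f\otimes f^*$ and $f^*(f)=1$.
Choose $g$ by Step~2. In $(g_0^s\,g\,g_0^s)^{(k)}$, the term containing the
dominant projection on both sides vanishes.

Let $s\to\infty$ through the integers. By Gelfand's formula, every limit of
the vectors of these concatenated loops is coordinatewise at most the vector
of $g_0$, and its $k$th coordinate is smaller by at least $\varsigma/2$.
Letting the vector of $g_0$ tend to $\Lambda^*$ contradicts minimality.

All gaps of $\Lambda^*$ therefore vanish, and
$\Lambda_1^*=\Lambda_\ell^*/\ell<0$. Some admissible loop has $\Lambda_1<0$.
Its periodic extension is the required curve.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}
\begin{proof}
\emph{Step 1: The Lie algebra.} Use the coordinates $(\theta,v)$, which are
linear in $(\vt,v)$. For $\omega\in\mathbb C$, put
$\mathsf B(\omega)=(\im(e^{j\phi}\omega),\nu\re(e^{j\phi}\omega))$. Let
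$\mathsf A_{ik}(\omega)$ be the vector with components
$w_k\mathsf B(\omega)$ at converter $i$, $w_i\mathsf B(\bar\omega)$ at
converter $k$, and zero elsewhere. The angle-dependent part of the vector
field is
\[
\sum_{i<k}(1+v_i)(1+v_k)\,\mathsf A_{ik}\big(e^{j(\theta_k-\theta_i)}\big).
\]
Separating linearly independent functions of the state, we find that the span
of the Jacobians contains $\mathsf A_{ik}(\omega)\otimes\psi$ for all $\omega$
and all $\psi\in\{d\theta_k-d\theta_i,dv_i,dv_k\}$.

Let $\nu>0$. The commutator of $\mathsf A_{ik}(\omega)\otimes dv_k$ with an
element $\mathsf A_{kl}(\omega')\otimes\psi$ of this list equals
$dv_k(\mathsf A_{kl}(\omega'))\,\mathsf A_{ik}(\omega)\otimes\psi$, modulo the
list. Varying $l$ and $\omega'$ gives $\mathsf A_{ik}(\omega)\otimes\psi$ for
every functional $\psi$ on the quotient. Since $N\ge3$, the vectors
$\mathsf A_{ik}(1)$ span $\mathbb R^N\otimes\mathsf B(1)$. The vectors
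$\mathsf A_{ik}(j)$ span the zero-mean part of
$\mathbb R^N\otimes\mathsf B(j)$. The common shift
$\mathbf 1\otimes\mathsf B(je^{-j\phi})$ supplies the missing direction,
because $\cos\phi\ne0$. So all matrices on the quotient are generated.

If $\nu=0$, the operators $\mathsf A_{ik}(j)\otimes(d\theta_k-d\theta_i)$ form
a basis of the self-adjoint operators on the quotient. These also generate all
matrices.

\emph{Step 2: The partitions.} Sort the ratings in increasing order. Let
$A=\{1,\dots,p\}$ be the shortest initial segment with
$\rho:=w_A-w_B\ge\rho_0$, where $B$ is its complement. We also use the segment
of length $p+1$. In both cases $\rho_0\le\rho\le5\rho_0$, and what follows
applies to each.

The function $\psi(k)=k-N\sum_{i\le k}w_i$ is concave, vanishes at $0$ and
$N$, and has maximum $H/2$. In particular $p\ge N/2$. If $p\le3N/4$, concavity
gives $\psi(p)\ge H/8$. Otherwise $\psi(p)\ge N/8\ge H/16$. Hence
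\begin{equation}\label{eq:count}
|A|-|B|=N\rho+2\psi(p)\ge N\rho+H/8 .
\end{equation}

\emph{Step 3: The path.} All its points will have $v=\hat v(\vt)$ and
$R=O(\rho)$. At such a point $h\bar E_i=\hat h\bar z_i+O(\nu\rho^2)$.
By~\eqref{eq:nf} and~\eqref{eq:static}, the vector field vanishes there for
inputs of amplitude $\max_i|\im(\hat h\bar z_i)|+O(\rho^2)$.

Split $A$ into sets $A_\pm$ whose total ratings differ by at most $\rho$.
Place them at angles $\pm s$, and place $B$ at $\pi+u$, so that
\[
r=w_A\cos s-w_B\cos u+j\big[(w_{A_+}-w_{A_-})\sin s-w_B\sin u\big].
\]
For $0\le s\le4\sqrt\rho$ and $|u|\le\sqrt\rho$, we have
$\partial_u\im\hat h=-\frac12\cos\phi+O(\nu+\sqrt\rho)$, and
$\hat h=O(\rho)$ at $u=0$. A continuous choice $u(s)=O(\rho)$ therefore makes
$\hat h$ real. Along it,
\[
(\cos\phi+O(\nu))\,\hat h=\re r=\rho-w_A(1-\cos s)+O(\rho^2).
\]
This changes sign, so the curve meets the set $\{r=0\}$. At its end $s=0$,
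continue by changing $u$ by $O(\rho^{3/2})$ until $\im\hat h=\rho^{3/2}$.
Call the endpoint $x_A$; there $\re\hat h\ge\rho/2$. The inputs along the
whole curve are $O(\rho^{3/2})$.

On $\{r=0\}$ the inputs vanish. Modulo rotation, this real algebraic set is
the space of planar polygons with side lengths $w_i$. By~\cite[Thm.~1]{KM},
that space is connected unless there are three sides whose pairwise sums all
exceed half the perimeter. So $\{r=0\}$ is path-connected here, and one path
joins both points $x_A$ and any chosen point of $\{r=0\}$. This proves~(i).

\emph{Step 4: The spectrum at $x_A$.} The Jacobian has the form
\[
(J\xi)_i=\mathsf D(x_i,h)\,\xi_i+\mathsf F(x_i)\sum_kw_k\mathsf G(x_k)\,\xi_k,
\]
where $x_i$ and $\xi_i$ are the state and variation of converter $i$. At $x_A$
it preserves three complementary subspaces: the variations constant on each
cluster, and those supported on $S$ with zero mean, for $S=A,B$.

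On the first subspace, modulo the shift, one eigenvalue is close to $\cos\phi$
and the others are close to $-\beta$, by the computation for
Lemma~\ref{lem:local}. On the other two, $J$ acts by $|S|-1$ copies of
\[
\mathsf D=\begin{bmatrix}-\re(h\bar E_i)&O(\rho)\\
O(\nu\rho)&-\beta+O(\nu\rho)\end{bmatrix},\qquad i\in S,
\]
or of its first entry if $\nu=0$. The error bounds also hold after
differentiation in $\vt_i$ at fixed $h$. The eigenvalues $\mu_A,\mu_B$ of
these blocks near zero thus satisfy
\[
\mu_A=-\re\hat h+O(\nu\rho^2),\qquad
\mu_B=\re\hat h+O\big((\nu+\sqrt\rho)\rho^2\big),\qquad
|\partial_{\vt_i}\mu_S|=\rho^{3/2}+O(\rho^2)\ne0 .
\]
So $\mu_B$ occupies positions $2,\dots,|B|$ in the ordered spectrum, and
$\mu_A$ occupies positions $|B|+1,\dots,N-1$. By~\eqref{eq:count} and
$N\rho^2\ge\rho\sqrt N-\frac14$,
\[
\lambda_1+\dots+\lambda_{N-1}
\le2-\frac\rho2\Big(N\rho+\frac H8\Big)+\frac{N\rho^2}4
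\le2-\frac{\rho\Gamma-1/4}{16}<0 .
\]
This proves~(ii).

\emph{Step 5: Crossings with $k\ge2$.} Identify the eigenspace $\mathcal E$ of
$\mu_S$ with the zero-mean vectors on $S$, and let $P$ be the orthogonal
projection onto them. Displace the angles in $S$ along a zero-mean vector $d$.
Then $h$ is unchanged to first order. The derivative of the second term of $J$
maps $\mathcal E$ to variations that are constant on clusters. The compressed
derivative is therefore $(\partial_{\vt_i}\mu_S)P\diag(d)P$.

Take $d=u_i:=P\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. Up to
a scalar matrix, the result is a nonzero multiple of $u_i\otimes u_i^*$. For
$i\ne k$, we have $\langle u_i,u_k\rangle=-w_iw_k/w_S\ne0$. The commutators
are thus nonzero multiples of $u_i\otimes u_k^*-u_k\otimes u_i^*$, and these
span $\mathfrak{so}(\mathcal E)$. Hence $x_A$ is a $k$-crossing for all
$2\le k\le N-2$ except $k=|B|$. The two partitions have different values of
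$|B|$, so together they cover all these indices.

\emph{Step 6: The crossing with $k=1$.} Divide the fleet into five groups with
ratings $\frac15+O(\rho_0)$. For five equal weights at the vertices of a
regular pentagon, $(r,r_2)$ vanishes and is a submersion as a function of the
five angles. By the implicit function theorem, our fleet also has a state with
$r=r_2=0$ at which $(r,r_2)$ is a submersion.

On $\{r=0,\,v=0\}$ near this state, consider the angle variations
$\im(\mathsf a\bar z_i)$ and the voltage variations $\re(\mathsf b\bar z_i)$,
with $\mathsf a,\mathsf b\in\mathbb C$ and $\mathsf b=0$ if $\nu=0$. They form
an invariant subspace, on which
\[
\dot{\mathsf a}=\frac\alpha2\big[\mathsf a-r_2\bar{\mathsf a}
+(1+j\chi)(\mathsf b+r_2\bar{\mathsf b})\big],\qquad
\dot{\mathsf b}=-\beta\mathsf b+\nu\gamma\dot{\mathsf a}.
\]
The remaining eigenvalues are $0$ or $-\beta$. At $r_2=0$, this system is
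complex-linear. Its leading eigenvalue is $\frac12e^{j\phi}+O(\nu)$, with
eigenspace $\mathcal E\cong\mathbb C$.

If that eigenvalue is not real, case~(a) holds. If it is real, move within
$\{r=0\}$ so that $r_2$ has an arbitrary derivative $\omega\in\mathbb C$. The
compressed derivative of $J$ is
$\mathsf a\mapsto-\frac\alpha2(1+O(\nu))\,\omega\bar{\mathsf a}$. The moving
basis contributes nothing, since $J$ is scalar on $\mathcal E$. We obtain all
antilinear maps of $\mathbb C$, and their commutators span
$\mathfrak{so}(2)$. So case~(b) holds, which completes the proof of~(iii).
\end{proof}

\begin{thebibliography}{16}
\bibitem{LS} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for
non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.
\bibitem{Bullo} F.~Bullo, \emph{Contraction Theory for Dynamical Systems},
1.3~ed. Kindle Direct Publishing, 2026.
\bibitem{Peng} S.~Peng, X.~He, X.~Ru, and H.~Geng, ``Equilibrium-free
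contraction stability analysis for grid-forming converter-based microgrids,''
arXiv:2605.22171, 2026.
\bibitem{Yang} P.~Yang, X.~Peng, X.~Ru, H.~Geng, and F.~Liu, ``Compositional
and equilibrium-free stability certification for power systems---Part~I:
Theory,'' arXiv:2506.11406, 2025.
\bibitem{Schiffer} J.~Schiffer, D.~Efimov, and R.~Ortega, ``Global
synchronization analysis of droop-controlled microgrids---A multivariable cell
structure approach,'' \emph{Automatica}, vol.~109, 2019.
\bibitem{He} X.~He, V.~H\"aberle, I.~Suboti\'c, and F.~D\"orfler, ``Nonlinear
stability of complex droop control in converter-based power systems,''
arXiv:2210.16288, 2022.
\bibitem{AP} D.~Angeli and L.~Praly, ``Stability robustness in the presence of
exponentially unstable isolated equilibria,'' \emph{IEEE Trans. Autom.
Control}, vol.~56, no.~7, pp.~1582--1592, 2011.
\bibitem{SDB} J.~W. Simpson-Porco, F.~D\"orfler, and F.~Bullo,
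``Synchronization and power sharing for droop-controlled inverters in islanded
microgrids,'' \emph{Automatica}, vol.~49, no.~9, pp.~2603--2611, 2013.
\bibitem{HR} S.-Y. Ha and S.~W. Ryoo, ``Asymptotic phase-locking dynamics and
critical coupling strength for the Kuramoto model,'' \emph{Commun. Math.
Phys.}, vol.~377, 2020, arXiv:2004.05252.
\bibitem{Ryoo} S.-Y. Ryoo, ``Almost global convergence of the Winfree model,''
arXiv:2601.01203, 2026.
\bibitem{WS} S.~Watanabe and S.~H. Strogatz, ``Constants of motion for
superconducting Josephson arrays,'' \emph{Physica D}, vol.~74, pp.~197--253,
1994.
\bibitem{Coppel} W.~A. Coppel, \emph{Dichotomies in Stability Theory}.
Springer, 1978.
\bibitem{Wu} M.~Y. Wu, ``A note on stability of linear time-varying systems,''
\emph{IEEE Trans. Autom. Control}, vol.~19, no.~2, p.~162, 1974.
\bibitem{BM} J.~Bochi and I.~D. Morris, ``Continuity properties of the lower
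spectral radius,'' \emph{Proc. London Math. Soc.}, vol.~110, 2015,
arXiv:1309.0319.
\bibitem{DB} F.~D\"orfler and F.~Bullo, ``On the critical coupling for
Kuramoto oscillators,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~10, no.~3,
pp.~1070--1099, 2011.
\bibitem{KM} M.~Kapovich and J.~Millson, ``On the moduli space of polygons in
the Euclidean plane,'' \emph{J. Differential Geom.}, vol.~42, 1995.
\end{thebibliography}
\end{document}
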